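# SADAGRAD Revisited: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Although the main theorem on SADAGRAD (Chen et al., 2018, Theorem 1) promises an expected error of at most $\epsilon$, it is false as stated, so it cannot be proved at full strength. It fails in one dimension, for every step size parameter, and enlarging its constants does not help. We give a short, self-contained proof of a corrected theorem with the same assumptions, updates and conclusion. If the length of each stage is fixed when the stage begins, the original constants suffice. If it depends on the gradients observed during the stage, we enlarge the stopping threshold by an additive term and a squared logarithm, which preserves the worst-case $O(1/(\lambda\epsilon))$ complexity. A variant with scalar step sizes removes the logarithm.

## 1. Introduction

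ADAGRAD (Duchi et al., 2011) chooses a step size for each coordinate from past gradients. SADAGRAD runs it in stages to solve

$$\min_{w\in\Omega}F(w),\tag{1}$$

where $\Omega\subseteq\mathbb R^d$ is closed and convex, and $F$ is a lower semi-continuous convex function accessed through unbiased stochastic subgradients. With $F_*$ the optimal value and $w_*$ the minimizer nearest to $w$, the objective is assumed to satisfy, for some $\lambda>0$,

$$\frac\lambda2\|w-w_*\|_2^2\le F(w)-F_*\qquad\text{for all }w\in\Omega.\tag{2}$$

A stage ends at the first time $T$ that reaches a threshold computed from the observed gradients, and it returns its average iterate. The usual error bound for this average contains a term $M_T/T$, where $M_t$ is a martingale. Optional stopping gives $\mathrm E[M_T]=0$, but it does not give $\mathrm E[M_T/T]=0$. This paper shows that the difference matters, and that it can be handled by summation by parts. Our contributions are as follows.

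- We disprove the published guarantee, even up to constant factors (Example 1 and Theorem 1).
- We prove a corrected guarantee in which only the stage lengths change (Theorem 2). The whole proof is Parts A and B of the supplement. It invokes no regret theorem, conjugate function, optional stopping theorem or concentration inequality.
- We give a scalar variant that stops within twice the published threshold plus an unavoidable additive term (Theorem 3).

## 2. Related Work

The update in SADAGRAD is a form of dual averaging (Nesterov, 2009), and its regret bound is due to Duchi et al. (2011). We rederive that bound by tracking the minimum of the regularized model, as in the Strong FTRL Lemma of McMahan (2017). Halving the target error from stage to stage comes from Hazan & Kale (2011). Neither step is new, and Theorem 2(a) is their routine combination.

The closest work is Chen et al. (2018), to whom the algorithm and the threshold belong. According to the remark after their Proposition 1, they treat the random stage length by a martingale stopping argument. We have not consulted their supplement, and our counterexamples concern the statement itself. We use predictable weights instead, in the spirit of the domination inequality of Lenglart (1977). The integrability of $1/(x\ln^2x)$ is a classical device, used for step sizes by Ivgi et al. (2023).

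Data-dependent stopping of stochastic gradient descent (SGD) has recently been studied through confidence sequences (Aolaritei & Jordan, 2025; Aolaritei et al., 2026). Time-uniform bounds are known to cost an iterated logarithm (Chen, Feng & Wang, 2025; Pham et al., 2025). Those works give high-probability bounds for SGD, whereas we need expectation bounds for ADAGRAD under (2). Our Theorem 1 adapts the idea of sampling to a foregone conclusion (Anscombe, 1954).

## 3. Preliminaries and ADAGRAD

We keep the original assumptions. Given the past, the oracle's reply $g_t$ at $w_t$ has its mean in $\partial F(w_t)$, and $\|g_t\|_\infty\le\gamma$ for a constant $\gamma>0$. The initial point $w^{(0)}\in\Omega$ satisfies $F(w^{(0)})-F_*\le\epsilon_0$. Define $s_t\in\mathbb R^d$ by $s_{t,i}=(\sum_{\tau\le t}g_{\tau,i}^2)^{1/2}$, so that $s_0=0$, and let

$$\psi_t(w)=\frac12\sum_{i=1}^d(\gamma+s_{t,i})(w_i-w_{1,i})^2 .$$

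> **Algorithm 1** ADAGRAD$(w_1,\theta,\lambda,\epsilon)$
> 1. Set $\eta=\theta\sqrt{\epsilon/\lambda}$.
> 2. For $t=1,\dots,T$, query $g_t$ at $w_t$ and let $w_{t+1}=\arg\min_{w\in\Omega}\{\eta\sum_{\tau\le t}g_\tau^\top w+\psi_t(w)\}$.
> 3. Return $\widehat w=\frac1T\sum_{t\le T}w_t$.

Here $\theta>0$ is arbitrary. The *published rule* takes $T$ to be the first $t$ with $t\ge B_t$, where

$$B_t=\frac{2}{\sqrt{\lambda\epsilon}}\max\left\{\frac{2(\gamma+\|s_t\|_\infty)}{\theta},\ \theta\|s_t\|_1\right\}.\tag{3}$$

Each $s_{t,i}$ grows by at most $\gamma$ per step and is at most $\gamma\sqrt t$. Hence

$$B_{t-1}\le B_t\le B_{t-1}+b,\qquad B_t\le b(1+\sqrt t),\qquad\text{where } b=\frac{2\gamma}{\sqrt{\lambda\epsilon}}\max\Big\{\frac2\theta,\theta d\Big\}.\tag{4}$$

We call a sequence $(a_t)$ *predictable* if each $a_t$ is determined before $g_t$ is drawn. The following inequality drives the analysis.

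**Proposition 1.** *Fix $w_1\in\Omega$ and let $\Delta=F(w_1)-F_*$. Let $a_1\ge a_2\ge\dots\ge0$ be predictable and vanish beyond some fixed index. Then the iterates of Algorithm 1 satisfy*

$$\mathrm E\sum_t a_t\big(F(w_t)-F_*\big)\le\Big(\frac\Delta4+\frac\epsilon2\Big)\,\mathrm E\sum_t(a_t-a_{t+1})B_t .$$

**Remark:** Under the published rule, $T$ is bounded because of (4). Taking $a_t=\mathbf 1\{t\le T\}$ gives

$$\mathrm E\big[T\,(F(\widehat w)-F_*)\big]\le\Big(\frac\Delta4+\frac\epsilon2\Big)\mathrm E[T].$$

So the intended one-stage bound does hold when each run is weighted by its length. The ordinary expectation can be much larger, because short runs can be bad.

## 4. Strongly Adaptive Stochastic Gradient Method (SADAGRAD)

In this section we state the published claim, refute it, and correct it. Let $0<\epsilon<\epsilon_0$. We write $t_k$, $B^k_t$ and $b_k$ for $T$, $B_t$ and $b$ in stage $k$.

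> **Algorithm 2** SADAGRAD$(w^{(0)},\theta,\lambda,\epsilon,\epsilon_0)$
> 1. Set $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ and $\epsilon_k=2^{-k}\epsilon_0$.
> 2. For $k=1,\dots,K$, let $w^{(k)}=\text{ADAGRAD}(w^{(k-1)},\theta,\lambda,\epsilon_k)$.
> 3. Return $w^{(K)}$.

Theorem 1 of Chen et al. (2018) asserts that, for every $\theta>0$, the published rule gives $\mathrm E[F(w^{(K)})-F_*]\le\epsilon$.

**Example 1.** Let $\Omega=[-1,1]$, $F(w)=pw$ and $w^{(0)}=0$. The oracle returns $1$ with probability $p$ and $0$ otherwise. All assumptions hold with $\gamma=1$ and $\lambda=\epsilon_0=p$. Take $\epsilon=p/2$, so that $K=1$.

Now set $p=1/4$ and $\theta=24$. With probability $3/4$ we have $g_1=0$, and then $B_1=\sqrt{32}/6<1$. In that case the algorithm stops at once and returns $0$, whose error is $1/4$. Therefore

$$\mathrm E[F(w^{(1)})-F_*]\ge\frac3{16}>\frac18=\epsilon .$$

Restricting $\theta$ or enlarging the constants does not remove the problem.

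**Theorem 1.** *Fix $\theta>0$, $C\ge1$ and an integer $K\ge1$. There are one-dimensional problems indexed by $\mu\in(0,1)$, satisfying all the assumptions with $\epsilon=2^{-K}\epsilon_0$, for which the following holds. If each $t_k$ is the first $t$ with $t\ge CB_t^k$, then*

$$\lim_{\mu\to0}\ \mathrm E[F(w^{(K)})-F_*]/\epsilon=2^K .$$

A correction must therefore decouple the stage length from the noise, or raise the threshold by more than a constant factor. The next theorem covers both options.

**Theorem 2.** *Consider (1) under (2) and the assumptions of Section 3, with any $\theta>0$. Suppose each stage length in Algorithm 2 is chosen in one of two ways.*

*(a) The length $t_k$ is fixed when stage $k$ begins, and $t_k\ge \mathrm E[B^k_{t_k}\mid\text{earlier stages}]$.*

*(b) The length $t_k$ is the first $t\ge1$ such that*

$$t\ge\frac{B_t^k+b_k}{2}\,\ln^2\frac{n_k}{B_t^k+b_k},\qquad\text{where } n_k=\lceil64(b_k+1)^2\rceil .$$

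*Then $\mathrm E[F(w^{(K)})-F_*]\le\epsilon$. In case (b), we always have $t_k\le n_k$.*

Rule (b) needs no information beyond that used by the published rule. We now revisit the three regimes discussed by Chen et al. (2018). Let $\rho_k=\gamma\sqrt{d/(\lambda\epsilon_k)}$.

First, consider the worst case with $\theta=1/\sqrt d$. Then $b_k=4\rho_k$, so rule (b) uses at most $\sum_kn_k=O(K+d\gamma^2/(\lambda\epsilon))$ iterations. No logarithmic factor is lost.

Second, keep this $\theta$ and suppose $\|s_t\|_\infty\le\gamma t^\alpha$ with $0\le\alpha<1/2$. Then $B^k_t\le8\rho_kt^\alpha$. Rule (a) allows $t_k=\lceil(8\rho_k)^{1/(1-\alpha)}\rceil$, which gives the advertised order $\epsilon^{-1/(2(1-\alpha))}$. Without knowing $\alpha$, rule (b) stops by

$$t_k\le\Big\lceil\big(6\rho_k\ln^2(n_k/b_k)\big)^{1/(1-\alpha)}\Big\rceil,$$

so its total complexity is still $o(1/\epsilon)$.

Third, suppose that in each stage $\mathrm E\|s_t\|_1\le L\gamma\sqrt t$ given the earlier stages. Their sparse example has $L=O(\log d)$. With $\theta=1/\sqrt L$, bounding the maximum in (3) by a sum gives $\mathrm E B_t^k\le10\gamma\sqrt{Lt/(\lambda\epsilon_k)}$. Rule (a) then allows $t_k=\lceil100L\gamma^2/(\lambda\epsilon_k)\rceil$.

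## 5. A Scalar Variant of SADAGRAD

In this section we remove the logarithm from adaptive stopping by changing the update. Let $G>0$ bound $\|g_t\|_2$; the choice $G=\gamma\sqrt d$ is always valid. Put $U_t=G^2+\|s_t\|_2^2$. The method resembles the classical subgradient step $\epsilon/\|g_t\|_2^2$, with the squared norm replaced by its past average.

> **Algorithm 3** SCALAR$(w_1,\lambda,\epsilon)$
> 1. For $t=1,2,\dots$, let $a_t=\min\big\{\frac{\epsilon t}{4U_{t-1}},\ \frac4\lambda-\sum_{\tau<t}a_\tau\big\}$, query $g_t$ at $w_t$, and let $w_{t+1}$ be the Euclidean projection of $w_t-a_tg_t$ onto $\Omega$.
> 2. Stop at the first $T$ with $\sum_{t\le T}a_t=4/\lambda$.
> 3. Return $\widehat w=\frac\lambda4\sum_{t\le T}a_tw_t$.

**Theorem 3.** *Under the assumptions of Theorem 2, run Algorithm 2 with Algorithm 3 as its subroutine. Then $\mathrm E[F(w^{(K)})-F_*]\le\epsilon$. For every $\theta>0$ simultaneously, stage $k$ ends no later than the first $t$ with*

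$$t\ge2B_t^k+6G/\sqrt{\lambda\epsilon_k},$$

*where $B_t^k$ is evaluated on the gradients of this run.*

**Remark:** An additive term of this order is necessary. Consider Example 1 for general $p$, together with its mirror image, so that $G=1$. A deterministic method that halts after $m$ zero replies returns the same point on both problems. On one of them that point has error at least $p$, so the expected error is at least $p(1-mp)$. Reaching $\epsilon=p/2$ thus requires $m\ge1/(2p)=G/\sqrt{8\lambda\epsilon}$.

## 6. Conclusion

We have shown that the published guarantee of SADAGRAD is false, and that its conclusion follows from one weighted inequality once the stage lengths are corrected. Theorem 2 falls short of the published statement in its stopping rule, and Theorem 3 concerns a different update. We do not claim that the squared logarithm is optimal, and we have not treated the proximal or unknown-$\lambda$ variants.

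## Supplement

### A. Proof of Proposition 1

Let $\Phi_t(w)=\sum_{\tau\le t}g_\tau^\top(w-w_\tau)+\psi_t(w)/\eta$. For every $t\ge0$, the point $w_{t+1}$ minimizes the quadratic $\Phi_t$ over $\Omega$, and $\Phi_0(w_1)=0$. Write $\delta=w_{t+1}-w_t$. Using $\psi_t\ge\psi_{t-1}$ and the first-order optimality of $w_t$ for $\Phi_{t-1}$,

$$
\begin{aligned}
\Phi_t(w_{t+1})-\Phi_{t-1}(w_t)
&\ge\sum_i\Big(g_{t,i}\delta_i+\frac{\gamma+s_{t-1,i}}{2\eta}\delta_i^2\Big)\\
&\ge-\eta\sum_i\frac{g_{t,i}^2}{2(\gamma+s_{t-1,i})}
\ \ge\ -\eta\sum_i(s_{t,i}-s_{t-1,i}).
\end{aligned}
$$

The last step uses $g_{t,i}^2=s_{t,i}^2-s_{t-1,i}^2$ and $s_{t,i}+s_{t-1,i}\le2(\gamma+s_{t-1,i})$.

Let $u$ be the minimizer of $F$ nearest to $w_1$. Summing gives $\Phi_t(u)\ge\Phi_t(w_{t+1})\ge-\eta\|s_t\|_1$. With $X_\tau=g_\tau^\top(w_\tau-u)$, this inequality, (2) and (3) yield

$$\sum_{\tau\le t}X_\tau\le\frac{(\gamma+\|s_t\|_\infty)\Delta}{\eta\lambda}+\eta\|s_t\|_1\le\Big(\frac\Delta4+\frac\epsilon2\Big)B_t .$$

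Multiply by $a_t-a_{t+1}\ge0$ and sum over $t$. The left side becomes $\sum_ta_tX_t$, a finite sum of bounded random variables. Since $a_t$ and $w_t$ are determined before $g_t$ is drawn, the subgradient inequality gives $\mathrm E[a_tX_t]\ge\mathrm E[a_t(F(w_t)-F_*)]$. ∎

### B. Proof of Theorem 2

Condition on the stages before $k$, and drop the index $k$ from $B_t^k$, $b_k$ and $n_k$. Write $T=t_k$. It suffices to find weights as in Proposition 1 such that

$$a_t\ge\frac1T\ \text{ for }t\le T,\qquad \mathrm E\sum_t(a_t-a_{t+1})B_t\le1.\tag{5}$$

Indeed, convexity and $F\ge F_*$ then give $F(w^{(k)})-F_*\le\sum_ta_t(F(w_t)-F_*)$. Applying Proposition 1 and averaging over the earlier stages,

$$\mathrm E[F(w^{(k)})-F_*]\le\tfrac14\mathrm E[F(w^{(k-1)})-F_*]+\tfrac12\epsilon_k.\tag{6}$$

As $\epsilon_{k-1}=2\epsilon_k$, induction bounds the left side by $\epsilon_k$, and $\epsilon_K\le\epsilon$.

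In case (a), the weights $a_t=\mathbf 1\{t\le T\}/T$ satisfy (5).

In case (b), let $x_t=B_t+b$ and $h(x)=\frac x2\ln^2\frac nx$, so that $T$ is the first $t\ge1$ with $t\ge h(x_t)$. The function $h$ is increasing on $(0,n/8]$ because $\ln8>2$. For $t\le n$, (4) gives

$$x_t\le b(2+\sqrt n)\le(b+1)\sqrt n\le n/8.$$

Since $h(n/8)<n$, it follows that $T\le n$.

Take $a_t=1/h(x_{t-1})$ for $t\le T$, and $a_t=0$ afterwards. These weights are predictable and nonincreasing. For $t\le T$ we have $h(x_{t-1})\le h(x_T)\le T$, which is the first half of (5). Also $B_t\le x_{t-1}$ by (4), so $a_t\le1/h(x)$ for all $x\in(0,B_t]$. Hence

$$\sum_t(a_t-a_{t+1})B_t=a_1B_1+\sum_{t=2}^Ta_t(B_t-B_{t-1})\le\int_0^{n/8}\frac{dx}{h(x)}=\frac2{\ln8}<1 .\qquad∎$$

### C. Proof of Theorem 1

Let $\Omega=[0,1]$, $F(w)=\mu w$, $\lambda=2\mu$, $\epsilon_0=\mu$ and $\gamma=1$, with any initial point. At $w=1$ the oracle returns $\mu$. At $w<1$ it returns a fresh random sign with mean $\mu$. All assumptions hold. We show that the last stage spends almost all of its time at the worst point, $w=1$.

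In that stage, let $T=t_K$ and $\kappa=2^{(K+1)/2}$. Then $\eta=\theta/\kappa$ and $B_t=\frac\kappa\mu\max\{2(1+s_t)/\theta,\ \theta s_t\}$. So there are constants $c,c'>0$, depending only on $\theta$, $C$ and $K$, with

$$\mu T\ge c,\qquad \mu t\le c'(1+s_t)\quad\text{for }0\le t<T.\tag{7}$$

Assume $\mu c'\le1$ and put $A=c'+1/\eta$. Draw the signs for this stage in advance, as an infinite independent sequence that the oracle uses in order. Let $S_m$ be the sum of the first $m$ signs, and define

$$\nu=\inf\{m:\ S_m\le-A(3+\sqrt m)\}.$$

We claim that the stage uses at most $\nu$ signs. Suppose that $t<T$, that the first $t$ queries used $m$ signs, and that $w_{t+1}<1$. By (7),

$$s_t^2\le m+\mu^2t\le m+1+s_t,$$

so $s_t\le2+\sqrt m$. The point $w_{t+1}$ is the projection onto $[0,1]$ of

$$w_1-\eta\,\frac{S_m+\mu(t-m)}{1+s_t}.$$

This number must be below $1$, and $w_1\ge0$. Therefore

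$$S_m>-\mu t-(1+s_t)/\eta\ge-A(1+s_t)\ge-A(3+\sqrt m).$$

Thus $m\ne\nu$ whenever sign $m+1$ is used, which proves the claim.

All but at most $\nu$ of $w_1,\dots,w_T$ therefore equal $1$, and (7) gives $w^{(K)}\ge1-\mu\nu/c$. Since also $w^{(K)}\ge0$, for every fixed $j$ we have

$$\mathrm E[w^{(K)}]\ge(1-\mu j/c)\,\mathrm P_\mu(\nu\le j).$$

The event $\{\nu\le j\}$ is a fixed set of sign patterns of length $j$. As $\mu\to0$, its probability tends to its value $\mathrm P_0(\nu\le j)$ for fair signs.

For fair signs, the law of the iterated logarithm (Khintchine, 1924) states that $\liminf_m S_m/\sqrt{2m\ln\ln m}=-1$ almost surely. Hence $\mathrm P_0(\nu<\infty)=1$. Letting $\mu\to0$ and then $j\to\infty$ shows that $\mathrm E[w^{(K)}]\to1$. Finally, $F(w^{(K)})-F_*=2^K\epsilon\,w^{(K)}$. ∎

### D. Proof of Theorem 3

Condition on the earlier stages, write $\epsilon$ for $\epsilon_k$, and let $u$ and $\Delta$ be as in Part A. Let $\bar a_t=\epsilon t/(4U_{t-1})$ be the untruncated step. Since $U_{t-1}\le tG^2$, we have $\bar a_t\ge\epsilon/(4G^2)$, so $T$ is bounded.

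We have $\|g_t\|_2^2=U_t-U_{t-1}$ and $U_t\le2U_{t-1}$. For every $j\le T$, summation by parts gives

$$\sum_{t\le j}\bar a_t^2\|g_t\|_2^2\le\frac{\epsilon^2}8\sum_{t\le j}t^2\Big(\frac1{U_{t-1}}-\frac1{U_t}\Big)\le\frac{\epsilon^2}8\sum_{t\le j}\frac{2t-1}{U_{t-1}}\le\epsilon\sum_{t\le j}\bar a_t .$$

Only the last step can be truncated, say $a_T=r\bar a_T$ with $0<r\le1$. Combine the cases $j=T$ and $j=T-1$ with coefficients $r$ and $1-r$. As $r^2\le r$, this gives $\sum_ta_t^2\|g_t\|_2^2\le\epsilon\sum_ta_t=4\epsilon/\lambda$.

Next we use the standard SGD argument (Nemirovski et al., 2009). Projection is nonexpansive, so

$$2a_tg_t^\top(w_t-u)\le\|w_t-u\|_2^2-\|w_{t+1}-u\|_2^2+a_t^2\|g_t\|_2^2 .$$

Summing and applying (2) gives $\frac\lambda4\sum_ta_tg_t^\top(w_t-u)\le\Delta/4+\epsilon/2$. The weights $\lambda a_t/4$, extended by zero after $T$, are predictable and sum to one. Taking expectations and using convexity yields (6), and the error bound follows as before.

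For the stage length, note that $\sum_{\tau\le t}\bar a_\tau\ge\epsilon t^2/(8U_t)$. The stage has therefore ended once $t^2\ge32U_t/(\lambda\epsilon)$. The maximum in (3) is at least the geometric mean of its two entries, so for every $\theta>0$,

$$B_t^2\ge\frac{8\|s_t\|_\infty\|s_t\|_1}{\lambda\epsilon}\ge\frac{8\|s_t\|_2^2}{\lambda\epsilon}.$$

Consequently,

$$\frac{32U_t}{\lambda\epsilon}\le4B_t^2+\frac{32G^2}{\lambda\epsilon}\le\Big(2B_t+\frac{6G}{\sqrt{\lambda\epsilon}}\Big)^2.\qquad∎$$
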